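# The Number of Rounds Needed to Decode Heterogeneous 1-Bit Measurements on Every Network, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a graph take noisy 1-bit measurements of an $s$-sparse unit vector in $\mathbb R^p$. Sample sizes, noise laws, sign-flip probabilities and link bandwidths may all differ. We ask how accurately a given node $o$ can decode after $T$ rounds. Up to polylogarithmic factors in both $T$ and the error, the minimax squared error is $\min\{1,s/N_o(T)\}$, where $N_o(T)$ is a fractional packing number of trees of depth $T$. We assume private standard Gaussian sensing vectors, non-vanishing noise, a known network, and node qualities known up to a constant factor. One protocol attains the rate at all nodes at once, provided $T$ rounds let each link carry $s$ bits. For $2\le s\le p/5$, the lower bound holds for every interactive protocol on every network. The same quantity governs support recovery. Distances and bit counts alone do not determine the answer: on one network of diameter two, pooled accuracy takes about $\sqrt p$ rounds although no link needs to carry more than a few rounds' worth of bits.

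*Key words and phrases:* 1-bit compressive sensing, decentralized estimation, minimax lower bound, round complexity, tree packing.

**Contents**

1. Introduction
2. Model and Main Results

A. Implication of the Theorems for the Choice of $T$
B. Some Useful Lemmas
C. Proof of Theorem 1
D. Proof of Theorem 2
E. Proof of Technical Lemmas

## 1. Introduction

In 1-bit compressive sensing, a sparse signal is recovered from the signs of noisy linear measurements (Boufounos and Baraniuk, 2008). When all $N$ measurements are in one place, simple estimators attain the squared error $s\log p/N$ (Plan and Vershynin, 2013; Huang et al., 2018). Chen et al. (n.d.) consider heterogeneous sensors that can talk only to their neighbors. They show that a generalized ADMM algorithm reaches this pooled rate after enough iterations, each of which sends a $p$-vector over every link. Section C.3 of their supplement notes the difficulty of giving a general rule for the number of iterations.

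We study the question behind that remark. Given a network, its bandwidths and the quality of its sensors, how many rounds does the best protocol need to reach a given accuracy?

Earlier work answers parts of this question.

- **Bits.** The number of bits needed for sparse estimation is well understood when the machines write on a shared blackboard or report to a center (Garg et al., 2014; Braverman et al., 2016; Dagan and Shamir, 2018; Acharya et al., 2020, 2022). These models have no distances.
- **Estimation on networks.** Xu and Raginsky (2017) give lower bounds through cuts and contraction coefficients. A single balanced cut cannot reveal the cost of pooling in our problem. Either side can decode with half of the data and send the other side about $s\log p$ bits.
- **Optimization on networks.** Scaman et al. (2017) and Tyurin (2026) study the time complexity of decentralized optimization, the latter with link bandwidths. These results concern optimization oracles, not independent statistical samples.
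- **Distributed computing.** Latency and bandwidth are treated jointly for worst-case inputs by Das Sarma et al. (2012), and on every topology by Haeupler et al. (2020, 2021). Their lower bounds use cuts that move with time, which we borrow.

We define a quantity $N_o(T)$ and show that it is the effective sample size of node $o$ after $T$ rounds, up to polylogarithmic factors. To our knowledge, this is the first characterization of a high-dimensional minimax rate under both latency and bandwidth limits on arbitrary networks.

The protocol gives each coordinate its own shallow tree, along which evidence about that coordinate is summed. This extends the coordinate splitting of Garg et al. (2014).

The lower bound is the main contribution. It must exclude protocols in which some part of the network detects a coordinate and then directs everyone else to it. Blackboard proofs handle this by factorizing the likelihood of the transcript over players with disjoint data. Here the regions to which data can spread in $T$ rounds overlap, and they occur at many scales, so no single factorization is available. We use a different factorization for each of polylogarithmically many classes of regions, and we switch the signal on one class at a time. A bounded potential measures the evidence that leaves all remaining regions. A coupling argument shows that each switch raises its mean by only a small additive amount (Lemma D.5).

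## 2. Model and Main Results

### 2.1 Measurements and protocols

Let $G=(V,E)$ be a connected graph with $m\ge2$ nodes. Node $j$ holds $n_j\ge0$ observations $(\mathbf x_{i,j},Y_{i,j})\in\mathbb R^p\times\{-1,1\}$, where $p\ge2$. Throughout,
$$N=\sum_j n_j\ge1,\qquad L=\lceil\log_2(mpN)\rceil,$$
and $g$ is a standard normal variable.

**Assumption 1.** The observations are independent, and only node $j$ sees those with index $j$. We have $\mathbf x_{i,j}\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and
$$\mathbb P(Y_{i,j}=y\mid\mathbf x_{i,j})=\pi_j(y,\mathbf x_{i,j}^{\mathrm T}\boldsymbol\beta),\qquad \pi_j(y,u)=\{1+yf_j(u)\}/2 .$$
The unit vector $\boldsymbol\beta$ has at most $s$ nonzero entries.

**Assumption 2.** There are known numbers $a_j\in(0,1]$ and a constant $A\ge1$ such that
$$c_j\overset{\rm def}=E\{gf_j(g)\}\ge a_j/A,\qquad |\partial_u\log\pi_j(y,u)|\le Aa_j(1+|u|).$$

The main example is $Y=\xi\,\mathrm{sign}(\mathbf x^{\mathrm T}\boldsymbol\beta+\sigma_j\varepsilon)$ with $\mathbb P(\xi=1)=q_j\in(1/2,1]$. Here $\sigma_j$ is bounded away from zero, and $\varepsilon$ is normal, Student's $t$ or Cauchy. Assumption 2 holds with $a_j=(2q_j-1)/\max(1,\sigma_j)$, because these laws have hazard rates of at most linear growth.

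The *weight* of node $j$ is $w_j=n_ja_j^2$, and $w(U)=\sum_{j\in U}w_j$. The constants $c,C>0$ depend only on $A$ and may change from line to line.

Link $e$ has an integer bandwidth $b_e\ge1$. In each round of a *protocol*, every node sends $b_e$ bits over each incident link $e$. These bits may be any function of the node's data, the bits it received earlier, and a shared random seed. After the last round, each node $o$ outputs an estimate $\widehat{\boldsymbol\beta}_o$. Computation is unrestricted.

### 2.2 The effective sample size

Let $\mathbb B(o,T)$ be the set of nodes within $T$ hops of $o$.

**Definition 1.** $N_o(T)$ is the largest $t$ for which there is a random rooted tree $H\subseteq G$, with vertices in $\mathbb B(o,T)$ and depth at most $T$, such that
$$w(H)\ge t\ \text{ almost surely},\qquad \mathbb P(e\in H)\le Tb_e/p\ \text{ for all }e\in E. \tag{2.1}$$

The tree may be a single vertex, and it need not contain $o$. The function $N_o(T)$ is nondecreasing in $T$, and it equals $w(V)\le N$ when $T\ge\max(m,p)$.

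### 2.3 Main results

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $Tb_e\ge s$ for all links. There is a protocol with at most $CL^3T$ rounds, which does not use the functions $f_j$, with the following property. With probability at least $1-1/(mpN)$, simultaneously for all nodes $o$:

(i) $|\widehat{\boldsymbol\beta}_o-\boldsymbol\beta|_2^2\le CsL/N_o(T)$;

(ii) $\widehat{\boldsymbol\beta}_o$ has the same support as $\boldsymbol\beta$ if every nonzero entry satisfies $\beta_k^2\ge CL/N_o(T)$.

The bound in (i) also holds in expectation.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $2\le s\le p/5$. There is an integer $K\le CL^5$ such that the following holds for every node $o$ and every protocol with $T\ge1$ rounds, even one that uses the functions $f_j$.

(i) $\displaystyle\sup_{\boldsymbol\beta}E|\widehat{\boldsymbol\beta}_o-\boldsymbol\beta|_2^2\ge c\min\Big\{1,\frac{s}{L^7N_o(KT)}\Big\}$.

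(ii) There is a signal with $s$ nonzero entries, all satisfying $\beta_k^2\ge c\min[1/s,\,1/\{L^7N_o(KT)\}]$, whose support node $o$ misidentifies with probability at least $1/2$.

We have not optimized the powers of $L$. Our design assumption is narrower than that of Chen et al. (n.d.), who allow an unknown covariance matrix. The protocol of Theorem 1 uses a packing computed in advance from the network, and we do not study the cost of computing it.

## A. Implication of the Theorems for the Choice of $T$

### A.1 A general rule

Let $T_o^*(\delta)$ be the least number of rounds in which node $o$ can attain worst-case mean squared error $\delta$. Let $\tau_o(t)=\min\{T\ge1:N_o(T)\ge t\}$, with $\min\emptyset=\infty$. Under the conditions of Theorem 2, the two theorems give, for $\delta<c$,
$$\frac{1}{CL^5}\,\tau_o\Big(\frac{cs}{L^7\delta}\Big)\le \max\{1,T_o^*(\delta)\}\le CL^3\Big\{\tau_o\Big(\frac{CsL}{\delta}\Big)+\frac{s}{\min_eb_e}\Big\}. \tag{A.1}$$
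So one should run until trees of weight about $s/\delta$ can be packed. Apart from the time needed to transmit the answer, adaptivity, compression and network coding can gain only polylogarithmic factors over this rule.

### A.2 Networks of bounded degree

Let $w_j=n$ and $b_e=b$, let the degrees be at most $\Delta$, and put $m_T=|\mathbb B(o,T)|$. Then
$$n\big\{1+\tfrac12\lfloor(m_T-1)\min(1,Tb/p)\rfloor\big\}\le N_o(T)\le n\min\{m_T,\ 1+\Delta m_TTb/p\}.$$
The upper bound follows by taking expectations in $w(H)=n\{1+|E(H)|\}$. For the lower bound, take the closed walk that traverses each edge of a breadth-first tree of the ball twice. Let $H$ be the subtree traced by a uniformly placed arc of $\lfloor(m_T-1)\min(1,Tb/p)\rfloor$ steps.

Hence $CL^3\{\mathrm{diam}(G)+p/b\}$ rounds give the pooled rate $sL/(mn)$, with no dependence on the spectral gap. Conversely, once $m$ exceeds a power of $L$, the pooled rate requires $Tb\ge p/(\Delta L^{O(1)})$.

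### A.3 Latency and bandwidth interact

Take a path of $m-1$ nodes of weight $n$, with links of bandwidth $p$. Join each of them to a hub $o$, which has no data, by a link of bandwidth one. Then
$$N_o(T)\asymp n\min\{m,\ T+mT^2/p\}.$$
For the upper bound, suppose that $H$ uses $x$ hub links. Removing $o$ leaves at most $x+1$ subpaths, each with at most $2T+1$ nodes, and $Ex\le mT/p$. For the lower bound, cut the path into segments of $\min(T,m-1)$ nodes, discarding any remainder. Either use one segment, or choose as many segments at random as (2.1) allows and attach each to the hub at a uniformly chosen node.

If $s\le\min(m,\sqrt p)$, pooled accuracy therefore takes $\min(m,\sqrt p)$ rounds, up to powers of $L$. Yet the diameter is two. Moreover, summing along the path and reporting to the hub uses at most $CsL$ rounds' worth of bits on any link. For $s=2$ and $m\ge\sqrt p$, any bound based on distances alone or on bit counts alone thus misses a factor of about $\sqrt p$.

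## B. Some Useful Lemmas

The first two lemmas are known facts about graphs and metric spaces.

**Lemma B.1** (Awerbuch and Peleg, 1990). For every $T\ge1$ there is a family of subtrees of $G$, each of depth at most $CT\log(2m)$, with two properties. Each ball $\mathbb B(o,T)$ is contained in the vertex set of one of them. Each node belongs to at most $C\log(2m)$ of them.

**Lemma B.2** (Bartal, 1996; Fakcharoenphol et al., 2004). There is an absolute constant $C_1\ge1$ with the following property. For every metric space with at most $2^L$ points, every $\rho>0$ and every $\eta\in(0,1)$, there is a random partition into cells of diameter at most $C_1\rho L/\eta$. Each closed ball of radius $\rho$ lies in a single cell with probability at least $1-\eta$.

The third is a standard tool for communication lower bounds; see Acharya et al. (2020).

**Lemma B.3.** Suppose that $E\exp(\mathbf z^{\mathrm T}\boldsymbol\xi)\le\exp(\nu^2|\mathbf z|_2^2/2)$ for all $\mathbf z$, and that $\Pi$ takes at most $2^B$ values. Then $E|E(\boldsymbol\xi\mid\Pi)|_2^2\le2\nu^2B$.

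We also use Gaussian concentration. If $F$ is a $\kappa$-Lipschitz function of a standard normal vector, then $E\exp\{z(F-EF)\}\le\exp(z^2\kappa^2/2)$ for all $z$.

## C. Proof of Theorem 1

*Proof of Theorem 1:* We may assume $T\le\max(m,p)$. Take the trees of Lemma B.1, and assign each node $o$ to a tree $\Gamma$ whose vertex set contains $\mathbb B(o,T)$. We describe the protocol for one $\Gamma$.

Let $t$ be the largest value of $N_o(T)$ among the nodes assigned to $\Gamma$, and take a random tree $H$ that attains it. All vertices of $H$ belong to $\Gamma$. If $t<L$, any unit vector satisfies the theorem, so assume $t\ge L$.

*Local statistics.* Node $j$ computes $h_{j,k}=a_j\sum_iY_{i,j}(\mathbf x_{i,j})_k$ for $k=1,\dots,p$. It truncates these at $\pm CNL^{1/2}$ and rounds them to multiples of $1/m$. Any sum of such numbers over nodes, and any coordinate index, fits in a *word* of $CL$ bits.

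*Screening.* Draw independent copies $H_1,\dots,H_p$ of $H$ and independent delays $\delta_k$, uniform on $\{1,\dots,T\}$, as in Leighton et al. (1994). The numbers $h_{j,k}$ are summed toward the root of $H_k$. A vertex at depth $d$ sends its partial sum in phase $\delta_k+T-d$.

By (2.1), coordinate $k$ uses link $e$ in a given phase with probability at most $b_e/p$. By Chernoff's inequality and a union bound, there is a realization in which every link carries at most $CLb_e$ words in each of the $2T$ phases. Fix it in advance.

For a set $U$ of nodes, write $\bar h_{U,k}=\sum_{j\in U}h_{j,k}/w(U)$. The root of $H_k$ flags $k$ if $|\bar h_{H_k,k}|>\lambda$, where $\lambda=C(L/t)^{1/2}$.

*Refitting.* The flagged indices are collected at the root of $\Gamma$ and broadcast. If there are more than $s$, the excess is dropped. For each flagged $k$, the value $v_k=\bar h_{\Gamma,k}$ is summed along $\Gamma$ and broadcast. Put $v_k=0$ for all other $k$. The output is $\mathbf v/|\mathbf v|_2$, or any unit vector if $\mathbf v=\mathbf 0$.

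*Number of rounds.* Call a block of $CL$ rounds a step. In one step, link $e$ carries $b_e$ words. Screening takes $O(TL)$ steps. With pipelining, refitting takes $O(TL+s/\min_eb_e)=O(TL)$ steps. Each link serves $O(L)$ trees $\Gamma$ in turn. The total is $O(L^3T)$ rounds.

*Error.* We have $E(Y_{i,j}\mathbf x_{i,j})=c_j\boldsymbol\beta$. Assumption 2, applied to the less likely label, gives $|f_j'(u)|\le Aa_j(1+|u|)$. By Stein's lemma, $c_j=Ef_j'(g)\le2Aa_j$. Hence, before truncation and rounding,
$$E\bar h_{U,k}=\gamma_U\beta_k,\qquad\gamma_U=\sum_{j\in U}n_ja_jc_j/w(U)\in[1/A,2A].$$
The centered variable is sub-Gaussian with variance proxy $C/w(U)$, and rounding changes it by at most $1/w(U)$. Therefore, with probability at least $1-1/(mpN)$, no truncation occurs and
$$|\bar h_{U,k}-\gamma_U\beta_k|\le\lambda\quad\text{for all }k,\ U\in\{H_k,\Gamma\},\text{ and all trees }\Gamma\text{ in use}.$$

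On this event, every flagged coordinate is in the support, and every unflagged coordinate has $|\beta_k|\le2A\lambda$. Thus $|\mathbf v-\gamma_\Gamma\boldsymbol\beta|_2\le4A^2s^{1/2}\lambda$, and the output is within $2|\mathbf v-\gamma_\Gamma\boldsymbol\beta|_2/\gamma_\Gamma\le8A^3s^{1/2}\lambda$ of $\boldsymbol\beta$. This proves (i).

If all nonzero entries exceed $2A\lambda$ in magnitude, then all of them are flagged and have $v_k\ne0$. This proves (ii). Finally, the complementary event adds at most $4/N\le4/N_o(T)$ to the expected squared error. □

## D. Proof of Theorem 2

We first state five lemmas, whose proofs are given in Section E.

Fix $o$, $T$ and the protocol. By conditioning on the seed, we may take the protocol to be deterministic. Replacing all messages from outside $\mathbb B(o,T)$ by zeros does not change what $o$ sees in $T$ rounds. So from now on $(V,E)$ is the subgraph induced by this ball.

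Note that $L\ge5$ and $L\ge1+\log_2m$. Set
$$\eta=\frac1{100L^2},\qquad D=8C_1L,\qquad R=\Big\lceil D+\frac{C_1(2D+4)L}{\eta}\Big\rceil,\qquad K=4RL,$$
$$t=\max\{2N_o(KT),\ sL^{-7}\},\qquad\theta^2=\frac{c_0}{tL^7}.$$
Here $c_0\in(0,1)$ is a small constant that depends only on $A$. Then $K\le CL^5$ and $s\theta^2\le1$.

### D.1 Decomposition of the network

Given lengths $\ell_e\ge0$, let $d_i$ be the shortest-path metric in which link $e$ has length
$$1/T+2^iK\ell_e.$$
Let $\mathbb B_i(v,r)$ be its closed balls. Observe that $d_i\le d_{i'}$ for $i\le i'$.

**Lemma D.1.** There are lengths with $\sum_eb_e\ell_e\le p/(KT)$, and a partition $V=A_0\cup\dots\cup A_{L-1}$, such that
$$w\{A_i\cap\mathbb B_i(v,R)\}<2^{-i}t\quad\text{for all }i\text{ and all }v\in A_i.$$

Consider a set $U$ of nodes and a growing *region* $U\subseteq S_U(0)\subseteq\dots\subseteq S_U(T)$. A message is *emitted* by the region if, for some $\tau$, it is sent in round $\tau$ from a node in $S_U(\tau-1)$ to a node outside $S_U(\tau)$. Let $\Pi_U$ be the list of emitted messages. Its length in bits, denoted by $B_U$, does not depend on the data.

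**Lemma D.2.** The nodes can be partitioned into clusters $U$, each with a growing region. The clusters are arranged in classes $\mathcal C_1,\dots,\mathcal C_Q$, where $Q\le L^2$, with scales $i_1\le\dots\le i_Q$. A class $\mathcal C$ of scale $i$ has the following properties.

(a) Each $U\in\mathcal C$ is a subset of $A_i$ of $d_i$-diameter at most $D$. In particular, $w(U)<2^{-i}t$.

(b) The sets $S_U(T)$, $U\in\mathcal C$, are disjoint, and $S_U(T)$ lies within $d_i$-distance 2 of $U$.

(c) $\sum_{U\in\mathcal C}w(U)B_U\le2tp$.

Write $X_U$ for the data of the nodes in $U$. The *state* of a node at time $\tau$ consists of its data and all messages it received in rounds $1,\dots,\tau$. Its *final state* is its state at time $T$. The next lemma is the rectangle property of communication protocols, in the form needed for growing regions.

**Lemma D.3.** Fix a class $\mathcal C$. Let $X_-$ be the data outside its clusters, and let $\mathcal G$ be generated by $X_-$ and $(\Pi_U)_{U\in\mathcal C}$. For each $U\in\mathcal C$ there is a random set $\mathcal A_U$ of possible values of $X_U$ such that the following hold.

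(a) $\mathcal A_U$ is determined by $\mathcal G$. It is also determined by the final states of the nodes in $S_U(T)$.

(b) Suppose that $X_-$ and the $X_U$ are independent. Then, given $\mathcal G$, the $X_U$ are independent, and $X_U$ follows its own law conditioned on $\mathcal A_U$.

(c) Given $\mathcal G$, the final state of $v$ is a function of $X_U$ if $v\in S_U(T)$. It is constant if $v$ lies in none of these sets.

(d) For each $U\in\mathcal C$, $\mathcal G$ is determined by $\Pi_U$ and the data outside $U$.

### D.2 Switching on one coordinate

Fix $\mathcal S_0\subset\{2,\dots,p\}$ with $s-2$ elements, and let $\mathcal K=\{2,\dots,p\}\setminus\mathcal S_0$. Put
$$\boldsymbol\beta^0=\{1-(s-1)\theta^2\}^{1/2}\mathbf e_1+\theta\sum_{l\in\mathcal S_0}\mathbf e_l,\qquad\boldsymbol\beta^k=\boldsymbol\beta^0+\theta\mathbf e_k\quad(k\in\mathcal K).$$
Each $\boldsymbol\beta^k$ is an $s$-sparse unit vector whose nonzero entries are at least $\theta$. Let $\mathbb P_k$ be the law of the data under $\boldsymbol\beta^k$. Define
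$$\epsilon_U=\frac{\eta}{32}\Big\{\frac{w(U)}{tL}\Big\}^{1/2}.$$

**Lemma D.4.** If $c_0$ is small enough, there are a law $\mathbb P_0$ under which the nodes' data are independent, and functions $Z_{U,k}$ of $X_U$, with $E_0Z_{U,k}=1$ and $|Z_{U,k}-1|\le\epsilon_U$. They have the following properties.

(a) The law with density $\prod_UZ_{U,k}$ with respect to $\mathbb P_0$ is within total variation distance $1/10$ of $\mathbb P_k$.

(b) Under $\mathbb P_0$, the vector $(Z_{U,k}-1)_{k\in\mathcal K}$ satisfies the condition of Lemma B.3 with $\nu^2=C\theta^2Lw(U)$.

Let $\widehat{\mathcal S}\subset\{2,\dots,p\}$ be any set of $s-1$ indices determined by the final state of $o$. Fix $k\in\mathcal K$. Let $\mathbb P^{(q)}$ have density $\prod_{U\in\mathcal C_1\cup\dots\cup\mathcal C_q}Z_{U,k}$ with respect to $\mathbb P_0$, so that $\mathbb P^{(0)}=\mathbb P_0$. These laws are mutually absolutely continuous, and the clusters are independent under each of them.

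Let $\Lambda_{U,k}$ be the mean of $Z_{U,k}$ under the $\mathbb P_0$-law of $X_U$ conditioned on $\mathcal A_U$. It is a function of the data, defined almost surely, and $|\Lambda_{U,k}-1|\le\epsilon_U$. For $q=1,\dots,Q+1$, define
$$F_q=1\{k\in\widehat{\mathcal S}\}+\eta^{-2}\sum_{U\in\mathcal C_q\cup\dots\cup\mathcal C_Q}(\Lambda_{U,k}-1)^2,\qquad\Phi_q=\min(1,F_q). \tag{D.1}$$

The truncation at one is essential. With small probability a protocol may find $k$, announce it, and make $F_q$ very large. The potential $\Phi_q$ charges for such an event only once.

**Lemma D.5.** For $q=1,\dots,Q$, we have $E^{(q)}\Phi_q\le E^{(q-1)}\Phi_q+5\eta$.

### D.3 Completion of the proof

*Proof of Theorem 2:* We have $\Phi_{q+1}\le\Phi_q$ and $\Phi_{Q+1}=1\{k\in\widehat{\mathcal S}\}$. Lemmas D.4(a) and D.5 therefore give
$$\mathbb P_k(k\in\widehat{\mathcal S})\le\frac1{10}+5Q\eta+\mathbb P_0(k\in\widehat{\mathcal S})+\eta^{-2}\sum_UE_0(\Lambda_{U,k}-1)^2. \tag{D.2}$$
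We average over $k\in\mathcal K$. We have $5Q\eta\le1/20$, and the third term averages to at most $(s-1)/(p-s+1)\le1/4$.

For the last term, Lemma D.3(b) gives $\Lambda_{U,k}=E_0(Z_{U,k}\mid\mathcal G)$, where $\mathcal G$ belongs to the class of $U$. By Lemma D.3(d) and Jensen's inequality, conditioning instead on $\Pi_U$ and the data outside $U$ can only increase the second moment. Those data are independent of $X_U$. Lemmas B.3 and D.4(b), applied conditionally on them, yield
$$\sum_{k\in\mathcal K}E_0(\Lambda_{U,k}-1)^2\le C\theta^2Lw(U)B_U.$$
By Lemma D.2(c) and $|\mathcal K|\ge4p/5$, the last term of (D.2) averages to at most
$$C\eta^{-2}\theta^2LQt\le C\theta^2tL^7=Cc_0.$$
This is at most $1/10$ for small $c_0$. Hence, for every $\mathcal S_0$,
$$|\mathcal K|^{-1}\sum_{k\in\mathcal K}\mathbb P_k(k\in\widehat{\mathcal S})\le1/2. \tag{D.3}$$

Now draw $\mathcal S_0$ and $k$ uniformly, and let the signal be $\boldsymbol\beta^k$. Then $\mathcal S=\mathcal S_0\cup\{k\}$ is a uniform subset of $\{2,\dots,p\}$ of size $s-1$, and $k$ is a uniform element of it. By (D.3),
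$$E|\mathcal S\setminus\widehat{\mathcal S}|\ge(s-1)/2,\qquad\mathbb P(\widehat{\mathcal S}=\mathcal S)\le1/2.$$
These bounds persist after averaging over the seed. The second one proves (ii).

For (i), let $\widehat{\mathcal S}$ index the $s-1$ largest of $\widehat\beta_2,\dots,\widehat\beta_p$, the entries of $\widehat{\boldsymbol\beta}_o$ after the first. Match each $l\in\mathcal S\setminus\widehat{\mathcal S}$ with a distinct $l'\in\widehat{\mathcal S}\setminus\mathcal S$. Since $\widehat\beta_{l'}\ge\widehat\beta_l$, we have $(\widehat\beta_l-\theta)^2+\widehat\beta_{l'}^2\ge\theta^2/2$. The risk is therefore at least $(s-1)\theta^2/4\ge s\theta^2/8$, which is (i). □

## E. Proof of Technical Lemmas

*Proof of Lemma B.3:* Consider a value of $\Pi$ with probability $P>0$, and let $\boldsymbol\mu$ be the conditional mean of $\boldsymbol\xi$ given that value. Jensen's inequality gives $P\exp(\mathbf z^{\mathrm T}\boldsymbol\mu)\le\exp(\nu^2|\mathbf z|_2^2/2)$. Taking $\mathbf z=\boldsymbol\mu/\nu^2$ shows that $|\boldsymbol\mu|_2^2\le2\nu^2\log(1/P)$. The mean of $\log(1/P)$ is the entropy of $\Pi$, which is at most $B$. □

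*Proof of Lemma D.1:* Let $\mathcal H$ be the set of rooted subtrees of depth at most $KT$ and weight at least $t$. Since $t>N_o(KT)$, every distribution on $\mathcal H$ has
$$\max_e\ \mathbb P(e\in H)\,p/(KTb_e)>1.$$
By the minimax theorem, there is a probability vector $(z_e)$ such that the lengths $\ell_e=z_ep/(KTb_e)$ satisfy
$$\sum_{e\in H}\ell_e>1\quad\text{for all }H\in\mathcal H. \tag{E.1}$$
If $\mathcal H$ is empty, take $\ell_e=0$. In both cases $\sum_eb_e\ell_e\le p/(KT)$.

Put $V_{L-1}=V$. For $i=L-1,\dots,0$, define
$$A_i=\big\{v\in V_i:\ w\{V_i\cap\mathbb B_i(v,R)\}<2^{-i}t\big\},\qquad V_{i-1}=V_i\setminus A_i.$$
It suffices to show that $V_{-1}$ is empty. Suppose that it contains a node $v_0$.

We construct sets $J_0=\{v_0\},J_1,\dots,J_{L-1}$ with $|J_i|\le2^i$ such that
$$M_i\overset{\rm def}=\{v\in V_i:\ d_i(v,J_i)\le2R\}$$
has weight at least $t$, and $J_{i+1}\subseteq M_i$. The weight condition holds for $i=0$ because $v_0\in V_0\setminus A_0$.

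Given $J_i$ with $i<L-1$, take a maximal subset of $M_i$ whose pairwise $d_{i+1}$-distances exceed $2R$. There are two cases.

- If it has at most $2^{i+1}$ points, let it be $J_{i+1}$. By maximality, $M_{i+1}\supseteq M_i$.
- Otherwise, let $J_{i+1}$ consist of $2^{i+1}$ of its points. They lie in $V_i=V_{i+1}\setminus A_{i+1}$. Their $d_{i+1}$-balls of radius $R$ are disjoint, and each meets $V_{i+1}$ in weight at least $2^{-i-1}t$.

In both cases $w(M_{i+1})\ge t$. Finally, put $J_L=M_{L-1}$, which has at most $m\le2^L$ points.

For $i=0,\dots,L-1$, join every point of $J_{i+1}$ to $J_i$ by a path of $d_i$-length at most $2R$. Such a path has at most $2RT$ hops and $\ell$-length at most $2R/(2^iK)$. The union of all these paths has $\ell$-length at most $4RL/K=1$ and weight at least $t$. Within the union, every vertex is at most $2RTL\le KT$ hops from $v_0$. A breadth-first spanning tree of the union thus belongs to $\mathcal H$ and violates (E.1). □

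*Proof of Lemma D.2:* Fix $i$, and apply Lemma B.2 to $d_i$ with radius 4 and failure probability $1/2$. In some realization, at least half of the nodes of $A_i$ have their ball of radius 4 inside their own cell. Group these nodes by cell. The resulting clusters have diameter at most $D$ and mutual distances greater than 4. They form one class.

Repeat with the remaining nodes of $A_i$. At most $1+\log_2m\le L$ classes exhaust $A_i$. List all classes in order of increasing $i$. The weight bound in (a) follows from Lemma D.1, because $D\le R$.

For a class of scale $i$ and a number $\rho\in[0,1]$, put
$$S_U(\tau)=\{v:\ d_i(v,U)\le\rho+\tau/T\}.$$
This gives (b).

Now draw $\rho$ uniformly. Consider the message sent from $u$ to $v$ over link $e$ in round $\tau$. At most one cluster $U$ of the class is within distance 2 of $u$, and only its region can emit the message. It does so only if
$$d_i(u,U)-(\tau-1)/T\le\rho<d_i(v,U)-\tau/T.$$
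This interval has length at most $2^iK\ell_e$. Summing over rounds, links and both directions gives
$$E\sum_UB_U\le2T\cdot2^iK\sum_eb_e\ell_e\le2^{i+1}p.$$
Fix a value of $\rho$ for which the sum is at most its mean. Together with $w(U)<2^{-i}t$, this gives (c). □

*Proof of Lemma D.3:* Define the *input* $I_U$ of a region to consist of three things:

- the data of the nodes in $S_U(0)\setminus U$;
- for each $\tau$, the states at time $\tau-1$ of the nodes in $S_U(\tau)\setminus S_U(\tau-1)$;
- for each $\tau$, the messages sent in round $\tau$ from outside $S_U(\tau-1)$ into $S_U(\tau)$.

Induction on $\tau$ gives two facts.

First, $X_U$ and the input up to round $\tau$ determine the states at time $\tau$ of the nodes in $S_U(\tau)$. They also determine the messages that the region emits in round $\tau+1$.

Second, $X_-$ and the messages emitted by all regions of the class up to round $\tau$ determine the states at time $\tau$ of the nodes outside $\bigcup_US_U(\tau)$. They also determine all inputs up to round $\tau$. Here we use that the sets $S_U(T)$ are disjoint. A node that joins a region was outside all regions before, and a message from one region to another is emitted by the former.

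By the second fact, $I_U$ is a function $I_U(x,\pi)$ of the value $x$ of $X_-$ and the value $\pi$ of $(\Pi_U)_U$. Let $\mathcal A_U$ be the set of values of $X_U$ for which the region, when fed the input $I_U(x,\pi)$, emits $\pi_U$.

Given $X_-=x$, the actual transcript equals $\pi$ if and only if $X_U\in\mathcal A_U$ for all $U$. Necessity is clear. Sufficiency follows by induction on the round: if the emitted messages agree with $\pi$ so far, then so do the inputs, and hence so do the next emitted messages. This proves (b).

The set $\mathcal A_U$ depends only on $(I_U,\Pi_U)$. States record the whole past, so this pair can be read off the final states in $S_U(T)$. This proves (a). Part (c) follows from the two facts.

For (d), apply the second fact to the single region of $U$. It determines all states in the other regions, and hence their emitted messages. □

*Proof of Lemma D.4:* Let $\pi_j^\flat(y,u)$ be $\pi_j$ with $u$ truncated to $[-3L^{1/2},3L^{1/2}]$. Using these links in place of the $\pi_j$ changes $\mathbb P_k$ by at most $2Ne^{-9L/2}\le1/20$ in total variation. By Assumption 2, $\log\pi_j^\flat$ is $4AL^{1/2}a_j$-Lipschitz in $u$.

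Under $\mathbb P_0$, let the observations be independent, let the sensing vectors be standard normal, and let
$$\mathbb P_0(Y_{i,j}=y\mid\mathbf x_{i,j})=E_g\,\pi_j^\flat(y,\mathbf x_{i,j}^{\mathrm T}\boldsymbol\beta^0+\theta g).$$
Let $\mathcal W$ consist of the labels in $U$ and the columns of its sensing matrix indexed by $\{1\}\cup\mathcal S_0$. Under $\mathbb P_0$, the columns indexed by $\mathcal K$ are independent standard normal vectors, independent of $\mathcal W$.

Let $Z^*=Z_{U,k}^*$ be the likelihood ratio of $X_U$ under $\boldsymbol\beta^k$ with the links $\pi_j^\flat$, relative to $\mathbb P_0$. Given $\mathcal W$, it is a function of column $k$ alone and has mean one. Its logarithm is $\kappa$-Lipschitz in that column, where
$$\kappa=4A\theta\{Lw(U)\}^{1/2}.$$
If $w(U)=0$, take $Z_{U,k}=1$. Otherwise, let $\zeta$ be $Z^*-1$ truncated to $[-\epsilon_U/2,\epsilon_U/2]$, and put
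$$Z_{U,k}=1+\zeta-E_0(\zeta\mid\mathcal W).$$
Then $E_0Z_{U,k}=1$ and $|Z_{U,k}-1|\le\epsilon_U$. Given $\mathcal W$, the variables $Z_{U,k}-1$ are centered $2\kappa$-Lipschitz functions of distinct columns. Gaussian concentration gives (b) with $\nu^2=4\kappa^2$.

For (a), note that $\kappa^2\le Cc_0$ and $\epsilon_U^2/\kappa^2=L/(Cc_0)$. By Jensen's inequality and Gaussian concentration,
$$-\kappa^2/2\le E_0(\log Z^*\mid\mathcal W)\le0,\qquad E_0(Z^*-1)^2\le e^{2\kappa^2}-1\le1.$$
For small $c_0$, the event $|Z^*-1|>\epsilon_U/2$ forces $\log Z^*$ to deviate from its conditional mean by more than $\epsilon_U/8$. This has probability at most $2\exp\{-\epsilon_U^2/(128\kappa^2)\}$. Since $E_0(Z^*-1\mid\mathcal W)=0$, the Cauchy–Schwarz inequality gives
$$E_0|Z^*-Z_{U,k}|\le2E_0|Z^*-1-\zeta|\le3\exp\{-L/(Cc_0)\}.$$
For small $c_0$ this is at most $1/(10m)$. Summing over the at most $m$ independent clusters adds at most $1/20$ to the total variation distance. □

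*Proof of Lemma D.5:* Write $\mathbb P=\mathbb P^{(q-1)}$, $\mathbb P'=\mathbb P^{(q)}$, $\mathcal C=\mathcal C_q$, $i=i_q$, $F=F_q$ and $\Phi=\Phi_q$, and drop the index $k$. Let $\mathcal G$ be as in Lemma D.3.

Given $\mathcal G$, the $X_U$, $U\in\mathcal C$, are independent under both laws. Let $\mu_U$ and $\mu_U'$ be their conditional laws under $\mathbb P$ and $\mathbb P'$. Then
$$\frac{d\mu_U'}{d\mu_U}=\frac{Z_U}{\Lambda_U},\qquad\frac{d\mathbb P'}{d\mathbb P}\Big|_{\mathcal G}=\Lambda\overset{\rm def}=\prod_{U\in\mathcal C}\Lambda_U.$$
We first compare the conditional laws, and then the laws of $\mathcal G$.

*Step 1: $E'(\Phi\mid\mathcal G)\le E(\Phi\mid\mathcal G)+3\eta$.* Condition on $\mathcal G$. By (D.1), $F=\sum_\alpha\phi_\alpha$ is a sum of nonnegative terms, indexed by $o$ and by the clusters in $\mathcal C_q\cup\dots\cup\mathcal C_Q$. Choose a reference node $v_U$ in every cluster, and put $v_o=o$.

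By Lemma D.3(a), the term of a cluster $U'$ depends only on the final states in $S_{U'}(T)$. By Lemma D.3(c), it therefore depends only on those $X_U$, $U\in\mathcal C$, for which $S_U(T)$ meets $S_{U'}(T)$. The scale of $U'$ is at least $i$, so its metric dominates $d_i$. Lemma D.2 then gives $d_i(v_{U'},v_U)\le2D+4$ for all such $U$. The term of $o$ depends only on the final state of $o$, so the same conclusion holds for it. In short, $\phi_\alpha$ depends only on the $X_U$ with $v_U\in\mathbb B_i(v_\alpha,2D+4)$.

Draw a partition from Lemma B.2 for the metric $d_i$, with radius $2D+4$ and failure probability $\eta$. Put two clusters of $\mathcal C$ in the same *group* if their reference nodes share a cell. This has two consequences.

- Each $\phi_\alpha$ depends on at most one group, with probability at least $1-\eta$.
- Each group lies in $A_i\cap\mathbb B_i(v_U,R)$ for any of its clusters $U$. By Lemma D.1 its weight is less than $t$, so its clusters satisfy $\sum\epsilon_U^2\le\epsilon^2\overset{\rm def}=\eta^2/(1024L)$.

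Independently of the partition, draw $X'$ from $\bigotimes_U\mu_U'$. For a group $\mathfrak g$, let $r_{\mathfrak g}=\prod_{U\in\mathfrak g}Z_U(X_U')/\Lambda_U$. The variable $Z_U/\Lambda_U-1$ is bounded in magnitude by $4\epsilon_U$. Its mean under $\mu_U'$ equals its second moment under $\mu_U$, which is at most $16\epsilon_U^2$. Since $\log x\le x-1$ and $16\epsilon^2\le\eta/2$, Hoeffding's inequality shows that $\log r_{\mathfrak g}>\eta$ has probability at most
$$\exp\{-\eta^2/(128\epsilon^2)\}=e^{-8L}.$$
So all groups have $r_{\mathfrak g}\le e^\eta$, except with probability at most $me^{-8L}\le\eta$.

Construct $X$ from $X'$ by maximal coupling, independently in each group. That is, keep the data of group $\mathfrak g$ with probability $\min(1,1/r_{\mathfrak g})$, and otherwise redraw them from the normalized positive part of $\bigotimes_{U\in\mathfrak g}\mu_U-\bigotimes_{U\in\mathfrak g}\mu_U'$. Whatever the partition, $X$ has law $\bigotimes_U\mu_U$.

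Let $\chi_\alpha=1$ if the clusters with reference nodes in $\mathbb B_i(v_\alpha,2D+4)$ all lie in one group that is kept, or if there are no such clusters. Let $\chi_\alpha=0$ otherwise. If $\chi_\alpha=1$, then $\phi_\alpha(X)=\phi_\alpha(X')$.

When $F(X')>0$, put $\omega_\alpha=\phi_\alpha(X')/F(X')$. These weights sum to one. Since $\min(1,xy)\ge x\min(1,y)$ for $x\in[0,1]$,
$$\Phi(X)\ge\min\Big\{1,F(X')\sum_\alpha\omega_\alpha\chi_\alpha\Big\}\ge\Phi(X')-\sum_\alpha\omega_\alpha(1-\chi_\alpha).$$
When $F(X')=0$, the same inequality holds with all $\omega_\alpha=0$.

The last sum has mean at most $3\eta$, for three reasons.

- The weights depend only on $X'$, so the balls split by the partition contribute at most $\eta$.
- The event that some $r_{\mathfrak g}$ exceeds $e^\eta$ contributes at most $\eta$.
- Outside that event, given $X'$ and the partition, each group is redrawn with probability at most $1-e^{-\eta}\le\eta$.

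This completes Step 1.

*Step 2: the law of $\mathcal G$.* Put
$$M=\sum_{U\in\mathcal C}(\Lambda_U-1),\qquad W=\sum_{U\in\mathcal C}(\Lambda_U-1)^2.$$
We claim that
$$E\big[(1-\Lambda)_+1\{W<\eta^2\}\big]\le2\eta. \tag{E.2}$$
By conditional independence given $\mathcal G$, and then by unconditional independence,
$$E\prod_{U\in\mathcal C}\Big(1-\frac{\Lambda_U-1}{\eta}\Big)=E\prod_{U\in\mathcal C}\Big(1-\frac{Z_U-1}{\eta}\Big)=1.$$
We have $|\Lambda_U-1|/\eta\le1/2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $E\exp(-M/\eta-W/\eta^2)\le1$. Using $x_+\le e^{x-1}$, we obtain
$$E\big[(-M)_+1\{W<\eta^2\}\big]\le\eta\,E\big[e^{-M/\eta-1}1\{W<\eta^2\}\big]\le\eta.$$
Moreover, $(1-\Lambda)_+\le(-\log\Lambda)_+\le(-M)_++W$. This proves (E.2).

*Step 3: conclusion.* Let $\Psi=E(1-\Phi\mid\mathcal G)\in[0,1]$. The variable $W$ is $\mathcal G$-measurable and $F\ge W/\eta^2$. So $\Psi$ vanishes unless $W<\eta^2$. By Step 1, $E\Lambda=1$ and (E.2),
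$$E'(1-\Phi)\ge E(\Lambda\Psi)-3\eta\ge E\Psi-E\big[(1-\Lambda)_+1\{W<\eta^2\}\big]-3\eta\ge E(1-\Phi)-5\eta.$$
This is the assertion. □

## References

Acharya, J., C. L. Canonne, Z. Sun, and H. Tyagi (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. *arXiv:2010.06562*.

Acharya, J., C. L. Canonne, Z. Sun, and H. Tyagi (2022). The role of interactivity in structured estimation. *arXiv:2203.06870*.

Awerbuch, B. and D. Peleg (1990). Sparse partitions. In *IEEE Symposium on Foundations of Computer Science*.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. In *IEEE Symposium on Foundations of Computer Science*.

Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *Conference on Information Sciences and Systems*.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *ACM Symposium on Theory of Computing*.

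Chen, C., L. Zhu, and Z. Zhu (n.d.). Efficient decoding from heterogeneous 1-bit compressive measurements over networks, with supplementary material.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. *arXiv:1803.01420*.

Das Sarma, A., S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, and R. Wattenhofer (2012). Distributed verification and hardness of distributed approximation. *SIAM Journal on Computing 41*(5), 1235–1265.

Fakcharoenphol, J., S. Rao, and K. Talwar (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences 69*(3), 485–497.

Garg, A., T. Ma, and H. L. Nguyen (2014). On communication cost of distributed statistical estimation and dimensionality. *arXiv:1405.1665*.

Haeupler, B., D. Wajc, and G. Zuzic (2020). Network coding gaps for completion times of multiple unicasts. In *IEEE Symposium on Foundations of Computer Science*.

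Haeupler, B., D. Wajc, and G. Zuzic (2021). Universally-optimal distributed algorithms for known topologies. In *ACM Symposium on Theory of Computing*.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*(4), A2062–A2086.

Leighton, F. T., B. M. Maggs, and S. B. Rao (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica 14*(2), 167–186.

Plan, Y. and R. Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory 59*(1), 482–494.

Scaman, K., F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *International Conference on Machine Learning*.

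Tyurin, A. (2026). Optimality in decentralized optimization under bandwidth constraints. *arXiv:2603.20735*.

Xu, A. and M. Raginsky (2017). Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Transactions on Information Theory 63*(3), 1580–1600.
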